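# Sharp speed thresholds for the consistency of the maximum likelihood estimator for an $(\infty,1)$ random walk in a parametric random environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random walk in an i.i.d. random environment whose right jumps have size $1$ and whose left jumps may have any size. The environment law belongs to a compact, weakly continuous and identifiable family, and the path is observed up to the hitting time $T_n$ of $n$. We determine how slowly the walk may move before the maximum likelihood estimator (MLE) can lose its consistency. The MLE is strongly consistent if $T_n=O(n\log n)$ almost surely. If the walk is transient to the right, a polynomial bound on $T_n$ is enough. Neither bound can be relaxed. For every $f(n)\to\infty$ we construct a family with $T_n\le f(n)\,n\log n$ eventually, and a transient family with $T_n\le n^{f(n)}$ eventually. In both, the MLE tends to $0$ along a fixed subsequence, whatever the true parameter in $[0,1]$.

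## 1 Introduction

One trajectory of a random walk in a random environment (RWRE) carries a great deal of information about the law of the environment, as Adelman and Enriquez [2] showed. For the ballistic nearest neighbor walk, Comets et al. [7] proved that the MLE is consistent in every compact, continuous and identifiable family satisfying a logarithmic moment condition. Falconnet, Gloter and Loukianova [11] treated the sub-ballistic walk, assuming an integrable envelope for the log-likelihood ratios. Recurrent walks with finitely supported environment law were studied in [8], and nonparametric estimation in [10]. Wang and Zhang [16] carried the theorem of [7] over to the ballistic $(L,1)$ walk, whose left jumps have size at most $L$. They give the details for $L=2$. For unbounded jumps, laws of large numbers are known (see [6, 15]), but we know of no result on the MLE.

In this paper we ask how far the theorem of [16] extends when its two main restrictions, bounded jumps and positive speed, are removed together. There are two thresholds. For a general walk, the growth $T_n=O(n\log n)$ guarantees consistency, and no faster growth does. For a transient walk, polynomial growth guarantees consistency, and no faster growth does. The positive results assume no moment condition on the environment and no tail condition on the jumps.

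The logarithm has a combinatorial origin. The left jumps from one site form a partition of their total length $D$, and there are $e^{O(\sqrt D)}$ such partitions. A family of laws can profit from fitting sites individually only when this number is at least a power of $n$. Such a site costs the walk a time of order $\log^2n$ and yields a gain of order $\log n$ in log-likelihood. A total gain of order $n$ therefore costs a time of order $n\log n$. For a transient walk we show in addition that long jumps must be rare.

We borrow several ideas. The branching structure goes back to Kesten, Kozlov and Spitzer [14] and, for bounded left jumps, to Hong and Wang [13]. The union bound over the values of a sufficient statistic in Section 4 is the one used by Acharya et al. [1] for profile maximum likelihood, where partition numbers also appear. Lemma 5 is a good-$\lambda$ argument in the sense of [5], and Lemma 7 uses fractional moments as is done for pinning models [9]. Families that fit the sample ever better near one end of the parameter set are due to Bahadur [4] and Ferguson [12].

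*Notes:* The families in our examples are built for the purpose. They are continuous in the parameter, as [7, 16] require, but we claim no smoothness. They have unbounded jumps, and we do not claim that the thresholds are sharp for a fixed finite $L$.

Section 2 describes the model and states the two theorems. Section 3 studies the branching process with immigration in a random environment (BPIRE) contained in the path. Consistency is proved in Section 4, and the examples are constructed in Section 5.

## 2 Model and main results

### 2.1 $(\infty,1)$ RWRE and its preliminaries

Let $\Delta$ be the set of probability vectors $w=(w(1),w(-1),w(-2),\dots)$ with $w(1)>0$, with the $\ell^1$ distance. Let $\Theta\subset\mathbb R^d$ be compact, and let $(\nu_\theta)_{\theta\in\Theta}$ be probability measures on $\Delta$. The environment $\omega=(\omega_x)_{x\in\mathbb Z}$ is i.i.d. with law $\nu_\theta$. Given $\omega$, the walk starts at $0$ and
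$$P_\omega(X_{t+1}=x+l\mid X_t=x)=\omega_x(l),\qquad l=1,-1,-2,\dots$$
We write $\mathbf P^\theta$ for the joint law of environment and walk, and $\mathbf E^\theta$ for its expectation. The $(L,1)$ walk is the case where $\omega_x(-l)=0$ for $l>L$. Put $T_n=\inf\{t:X_t=n\}$ and
$$a_x(l)=\frac{\omega_x(-l)}{\omega_x(1)},\qquad \rho_x(d)=\sum_{l\ge d}a_x(l),\qquad m=\sum_{d\ge1}\mathbf E^\theta\rho_0(d)=\sum_{l\ge1}l\,\mathbf E^\theta a_0(l).$$
We call the $a_x(l)$ the *odds*. Any summable nonnegative sequence of odds defines an element of $\Delta$.

We number the conditions as in [16], stating (C2) and (C3) directly in terms of the walk.

**(C1)** *$\inf_\theta\mathbf E^\theta\log\omega_0(l)>-\infty$ for $l=-2,-1,1$.*

**(C2)** *$X_t\to+\infty$, $\mathbf P^\theta$-a.s.*

**(C3)** *$\mathbf E^\theta T_1<\infty$.*

**(C4)** *The map $\theta\mapsto\nu_\theta$ is weakly continuous.*

**(C5)** *The map $\theta\mapsto\nu_\theta$ is injective.*

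### 2.2 The $M$-estimator and the two thresholds

Let $R_x^n$ and $L^n_{x,l}$ count the jumps before $T_n$ from $x$ to $x+1$ and from $x$ to $x-l$, respectively. Write $\mathbf L_x^n=(L_{x,l}^n)_{l\ge1}$. The criterion function of [7, 16] is
$$l_n(\theta)=\sum_{x=0}^{n-1}\log\int_\Delta w(1)^{R_x^n}\prod_{l\ge1}w(-l)^{L^n_{x,l}}\,d\nu_\theta(w).\tag{1}$$
Under (C4), $e^{l_n}$ is continuous on $\Theta$ and attains its maximum.

**Definition 1.** An MLE is any measurable choice $\hat\theta_n\in\operatorname{Argmax}_{\theta\in\Theta}l_n(\theta)$.

The statements below hold for every such choice. We denote the true parameter by $\theta^*$ and write $\mathbf P^*$ and $\mathbf E^*$ for its law and expectation.

**Theorem 1 (General walks).**

*(i) Assume (C4) and (C5). Then $\hat\theta_n\to\theta^*$, $\mathbf P^*$-a.s. on the event $\{\limsup_n T_n/(n\log n)<\infty\}$.*

*(ii) Let $f(n)\to\infty$. There are a family $(\nu_\theta)_{\theta\in[0,1]}$ satisfying (C4) and (C5), with $\omega_0(l)\ge1/32$ for $l=-2,-1,1$, and integers $n_k\to\infty$, such that for every $\theta^*\in[0,1]$, $\mathbf P^*$-a.s.,*
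$$T_n\le f(n)\,n\log n\ \text{ for all large }n,\qquad\text{and}\qquad\hat\theta_{n_k}\to0.$$

**Theorem 2 (Transient walks).**

*(i) Assume (C4) and (C5). Suppose that (C2) holds at $\theta^*$ and that*
$$\mathbf P^*\Big(\liminf_{n\to\infty}\frac{\log T_n}{\log n}<\infty\Big)>0.\tag{2}$$
*Then $\hat\theta_n\to\theta^*$, $\mathbf P^*$-a.s.*

*(ii) Let $f(n)\to\infty$. There are a family $(\nu_\theta)_{\theta\in[0,1]}$ satisfying (C1), (C4), (C5) and, at every $\theta$, (C2), and integers $n_k\to\infty$, such that for every $\theta^*\in[0,1]$, $\mathbf P^*$-a.s.,*
$$T_n\le n^{f(n)}\ \text{ for all large }n,\qquad\text{and}\qquad\hat\theta_{n_k}\to0.$$

**Remark 1.** Under (C3), the ergodic theorem gives $T_n=O(n)$. So Theorem 1(i) contains the consistency theorem of [16], with almost sure convergence and without (C1). Lemma 1 below shows that $m<1$ implies (C3). The family in Theorem 1(ii) has $m=1$, and its walk is recurrent. In both examples, convergence in probability fails at every $\theta^*\ne0$.

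**Remark 2.** The failure is not due to a lack of information. The first blocks, defined in Section 3.1, form an observed i.i.d. sample whose law determines $\theta$; see the proof of Proposition 2.

## 3 A BPIRE in the path of $(\infty,1)$ RWRE

In this section the parameter is fixed and omitted.

### 3.1 Construction of the BPIRE

A *block* is a finite, possibly empty, word $\beta=(l_1,\dots,l_i)$ of positive integers. Given $\omega$, place at each site $x$ an infinite stack of blocks, all independent, with law
$$P_\omega(\beta)=\omega_x(1)\,\omega_x(-l_1)\cdots\omega_x(-l_i).$$
On successive visits to $x$ the walk jumps left by $l_1,\dots,l_i$ and then steps right. On its next visit it opens the next block. This realizes the quenched law.

The mean number of letters $l$ in a block is $a_x(l)$. A block avoids a set $A$ of letters with probability $(1+\sum_{l\in A}a_x(l))^{-1}$. Erasing the letters of $A$ from all blocks amounts to setting the odds to $0$ on $A$.

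Whether or not $T_n$ is finite, define for $x=n-1,n-2,\dots$
$$R_x^n=\mathbf 1_{\{x\ge0\}}+\sum_{x<y<n}\ \sum_{l\ge y-x}L^n_{y,l},\tag{3}$$
where $L_{y,l}^n$ is the number of letters $l$ in the first $R_y^n$ blocks at $y$. Then $R_x^n$ depends only on the stacks in $(x,n)$, and it is nondecreasing in $n$.

A *chain* from $x$ to $y$ is a sequence $x=x_0<\dots<x_i=y$. Its *weight* is $\prod_{u=1}^i\rho_{x_u}(x_u-x_{u-1})$, a product of independent factors. Let $G(x,y)$ be the total weight of these chains, with $G(x,x)=1$. It depends only on the environment in $(x,y]$.

**Lemma 1.** *(a) If $T_n<\infty$, the variables in (3) are the jump counts of Section 2.2. In all cases*
$$\sum_{x,l}l\,L_{x,l}^n\le\sum_xR^n_x\le T_n\le2\sum_xR_x^n.$$

*(b) $E_\omega R_x^n=\sum_{\max(x,0)\le y<n}G(x,y)$.*

*(c) For $0\le x<n$ and $z>0$, $P_\omega(R_x^n<z)\le z/E_\omega R_x^n$.*

*Proof.* The only exit from $(-\infty,x]$ is the step that ends a block at $x$. So at most one block is opened at $x$ during each sojourn in $(-\infty,x]$, and exactly one is completed if the sojourn ends. The number of sojourns begun before $T_n$ is $\mathbf 1_{\{x\ge0\}}$ plus the number of jumps from $(x,n)$ into $(-\infty,x]$. By downward induction, at most $R_x^n$ blocks are opened at $x$ before $T_n$, and exactly $R_x^n$ are completed if $T_n<\infty$. Summing (3) gives $\sum_xR_x^n=n+\sum_{x,l}lL^n_{x,l}$, and (a) follows.

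Since $E_\omega L^n_{y,l}=a_y(l)E_\omega R_y^n$, we get (b) by taking expectations in (3) and iterating.

For (c), we may let all sites $\le x$ step right deterministically, since this does not change $R_x^n$. Then $T_n<\infty$ a.s. By the strong Markov property $R_x^n$ is geometric on $\{1,2,\dots\}$, which gives (c). $\square$

### 3.2 Bounds for the hitting times

**Lemma 2.** *Let $G'$ be the function $G$ obtained after erasing all letters larger than $\ell$. Suppose that $\Gamma=\sum_{x\ge0}\mathbf E\,G'(0,x)^s<\infty$ for some $s\in(0,1]$. Then for all $N\ge1$ and $\Lambda>0$,*
$$\mathbf P(T_n^s>\Lambda n\text{ for some }n\le N)\le\frac{2\Gamma}\Lambda+N\Gamma\,\mathbf E(\rho_0(\ell+1)\wedge1)^s.$$

*Proof.* Use primes for the walk with erased letters. Lemma 1(b), Jensen's inequality and the subadditivity of $z^s$ give $\sum_x\mathbf E(R_x'^{\,n})^s\le n\Gamma$. Hence all $T_n'$ are finite and $\mathbf E(T_1')^s\le2\Gamma$. The increments of $T'_n$ are stationary, so the maximal ergodic inequality gives $\mathbf P(\sup_n(T_n')^s/n>\Lambda)\le2\Gamma/\Lambda$.

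The two walks agree up to $T'_N$ unless a letter was erased from one of the first $R_x'^{\,N}$ blocks at some site $x$. For a given $x$, this has probability at most
$$\mathbf E\min\{1,R_x'^{\,N}\rho_x(\ell+1)\}\le\mathbf E(R_x'^{\,N})^s\;\mathbf E(\rho_0(\ell+1)\wedge1)^s.$$
Sum over $x$. $\square$

For lower bounds we use the following consequence of monotonicity in $n$. For every integer $v\ge1$,
$$T_n\ge\sum_{0\le i<\lfloor n/v\rfloor}R_{iv}^{(i+1)v},\tag{4}$$
and the terms are i.i.d. copies of $R_0^v$.

**Lemma 3.** *If $1<m\le\infty$, there is $\delta>0$ such that a.s. $T_n\ge n^{1+\delta}$ for all large $n$.*

*Proof.* Choose an integer $K\ge2$ such that the truncated weights $\bar\rho_x(d)=(\rho_x(d)\wedge K)\mathbf 1_{\{d\le K\}}$ satisfy $\bar m=\sum_d\mathbf E\bar\rho_0(d)>1$. Let $N=\lfloor\log n/(8\log K)\rfloor$ and $v=KN+1$. Let $Y$ be the total truncated weight of the chains from $0$ with exactly $N$ steps. Then
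$$\mathbf EY=\bar m^N,\qquad Y\le K^{2N}\le n^{1/4},\qquad Y\le E_\omega R_0^v.$$
By Lemma 1(c), $\mathbf E(R_0^v\wedge n^{1/4})\ge\bar m^N/4$. By (4) and Hoeffding's inequality, $T_n\ge\lfloor n/v\rfloor\bar m^N/8$ outside an event of probability at most $\exp(-\lfloor n/v\rfloor/(32\sqrt n))$. Apply the Borel–Cantelli lemma. $\square$

### 3.3 Fractional moments in the transient case

Assume (C2) in this subsection. Put
$$S_x=\sum_{y\ge x}G(x,y),\qquad G^*=\sup_{x\ge0}G(0,x).$$
For $x\ge0$, $(R_x^n,\mathbf L_x^n)$ increases to a finite limit $(R_x,\mathbf L_x)$ as $n\to\infty$. By Lemma 1(b) and (c), $E_\omega R_x=S_x<\infty$ a.s. The main result of this section is the following.

**Proposition 1.** *Under (C2) and (2), there is $s\in(0,1)$ such that*
$$\mathbf ES_0^s<\infty\qquad\text{and}\qquad\sum_{l\ge1}(1+\log l)\,\mathbf Ea_0(l)^s<\infty.$$

The proof needs three lemmas. As a substitute for the exponent of [14], define
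$$\kappa=\max\{s\in[0,1]:\ \mathbf P(G^*\ge z)\le z^{-s}\text{ for all }z>1\}.$$

**Lemma 4.** *If $\kappa<u\le1$, there are $c,C>0$ such that*
$$\mathbf P\Big(\max_{0\le x\le C\log z}G(0,x)\ge z\Big)\ge cz^{-u},\qquad z\ge2.\tag{5}$$
*Moreover, (2) implies $\kappa>0$.*

*Proof.* There is $z_0>1$ with $\mathbf P(G^*\ge z_0)>z_0^{-u}$. The supremum $G^*$ is attained because $S_0<\infty$. Hence $\mathbf P(\max_{x\le v_0}G(0,x)\ge z_0)\ge z_0^{-u}$ for some $v_0$. We have $G(0,y)\ge G(0,x)G(x,y)$, and the first $x$ with $G(0,x)\ge z_0$ is a stopping time for the environment. By induction,
$$\mathbf P\Big(\max_{x\le iv_0}G(0,x)\ge z_0^i\Big)\ge z_0^{-ui},\qquad i\ge1.$$
This proves (5).

Suppose that $\kappa=0$ and fix $u\in(0,1]$. Take $z=n^{1/(2u)}$ and $v=\lfloor C\log z\rfloor+1$. By (5) and Lemma 1(c), each term in (4) is at least $z/2$ with probability at least $c/(2\sqrt n)$. By Borel–Cantelli, a.s. $T_n\ge n^{1/(2u)}/2$ for all large $n$. Since $u$ is arbitrary, (2) fails. $\square$

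**Lemma 5.** *If $0<s<\kappa$, then $\mathbf ES_0^s<\infty$.*

*Proof.* Put $V_x(k)=\sum_{y>x}\rho_y(y-x+k)S_y$. Then $V_x(0)=S_x-1<\infty$, and $V_x(k)\downarrow0$ as $k\to\infty$ by dominated convergence. Splitting each chain at its last point in $[0,x]$ gives
$$S_0=\sum_{y=0}^xG(0,y)\big(1+V_x(x-y)\big).$$
Fix $z>0$, and let $\tau$ be the first $x$ with $\sum_{y=0}^xG(0,y)>z$. On $\{\tau=x,\ G^*\le\delta z\}$ this partial sum is at most $(1+\delta)z$. Treating the last $K$ terms separately, we get on this event
$$S_0\le z\big[(1+\delta)(1+V_x(K))+K\delta V_x(0)\big].$$
The bracket is independent of $\{\tau=x\}$, and its law does not depend on $x$. Choose $K$ large and then $\delta$ small, so that it exceeds $2$ with probability at most $1/4$. As $\{\tau<\infty\}=\{S_0>z\}$,
$$\mathbf P(S_0>2z)\le\tfrac14\mathbf P(S_0>z)+\mathbf P(G^*>\delta z),\qquad z>0.$$
Integrating against $sz^{s-1}dz$ over $(0,M)$ gives
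$$(2^{-s}-\tfrac14)\,\mathbf E(S_0\wedge M)^s\le\delta^{-s}\mathbf E(G^*)^s<\infty.$$
Let $M\to\infty$. $\square$

**Lemma 6.** *Let $0<s<\kappa$. Let $u\in(\kappa,1]$ if $\kappa<1$, and $u=1$ if $\kappa=1$. Then*
$$\mathbf E\rho_0(\ell)^s\le C\Big(\frac{\log2\ell}\ell\Big)^{s/u},\qquad\ell\ge1.$$

*Proof.* For $1\le y\le\ell$ we have $G(0,y)\ge\rho_y(y)\ge\rho_y(\ell)$. By independence, for $z\ge2$,
$$\ell\,\mathbf P(\rho_0(\ell)\ge z)\le-\log(1-z^{-\kappa})\le Cz^{-\kappa}.$$
Hence $\mathbf E[\rho_0(\ell)^s;\rho_0(\ell)\ge2]\le C/\ell$. By Jensen's inequality, it remains to prove that, for large $\ell$,
$$\mathbf E(\rho_0(\ell)\wedge1)^u\le C\log\ell/\ell.\tag{6}$$

Let $\kappa=1$. The series $\sum_y\rho_y(y)\le S_0$ has independent nonnegative terms and converges a.s. Thus $\sum_y\mathbf E(\rho_0(y)\wedge1)<\infty$, and (6) follows by monotonicity in $y$.

Let $\kappa<1$. By (5), there is an integer $v=O(\log\ell)$ such that $H_y=\max_{y\le x<y+v}G(y,x)$ satisfies $\mathbf P(H_y\ge z)\ge cz^{-u}$ for $2\le z\le2\ell^{1/u}$. The events $\{\rho_y(\ell)H_y\ge2\}$, for $y=v,2v,\dots,\lfloor\ell/v\rfloor v$, are independent, and each implies $G^*\ge2$. Therefore
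$$\lfloor\ell/v\rfloor\,\mathbf P(\rho_0(\ell)H_0\ge2)\le-\log(1-2^{-\kappa}).$$
On the other hand, $H_0$ is independent of $\rho_0(\ell)$. Restricting to $\rho_0(\ell)\ge\ell^{-1/u}$ gives
$$\mathbf P(\rho_0(\ell)H_0\ge2)\ge c2^{-u}\big(\mathbf E(\rho_0(\ell)\wedge1)^u-1/\ell\big).$$
These two bounds prove (6). $\square$

*Proof of Proposition 1.* By Lemma 4, $\kappa>0$. Choose $s$ and $u$ as in Lemma 6, so close to $\kappa$ that $s+s/u>1$. Lemma 5 gives $\mathbf ES_0^s<\infty$. By Hölder's inequality and Lemma 6,
$$\sum_{2^i\le l<2^{i+1}}\mathbf Ea_0(l)^s\le2^{i(1-s)}\mathbf E\rho_0(2^i)^s\le C(i+1)\,2^{i(1-s-s/u)}.$$
The right side remains summable after multiplication by $i+2$. $\square$

## 4 Consistency

We first reduce consistency to a counting problem. A *pattern* is a pair $(r,\lambda)$, where $r\ge1$ is an integer and $\lambda=(\lambda_l)_{l\ge1}$ is a finitely supported sequence of nonnegative integers. Through (3), we regard $l_n$ and $\hat\theta_n$ as defined even when $T_n=\infty$.

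**Proposition 2.** *Assume (C4) and (C5). Let $c_n$ be nonnegative deterministic functions on patterns such that*
$$Z_n=\sum_{(r,\lambda)}e^{-c_n(r,\lambda)}=o(n/\log n).$$
*Then $\hat\theta_n\to\theta^*$, $\mathbf P^*$-a.s. on the event $\{\sum_{x=0}^{n-1}c_n(R_x^n,\mathbf L_x^n)=o(n)\}$.*

*Proof.* The first blocks at the sites $0,\dots,n-1$ are i.i.d. with law
$$Q_\theta(l_1,\dots,l_i)=\int w(1)w(-l_1)\cdots w(-l_i)\,d\nu_\theta(w).$$
These numbers are continuous in $\theta$. They are the mixed moments of the bounded coordinates $w(-l)$ under the measure $w(1)\,d\nu_\theta$, so they determine this measure. Since $w(1)>0$, they determine $\nu_\theta$, and hence $\theta$.

Fix $\varepsilon>0$ and put $\Theta_\varepsilon=\{\theta\in\Theta:|\theta-\theta^*|\ge\varepsilon\}$. By compactness there are a finite set $F$ of blocks and $\delta>0$ such that
$$\max_{\beta\in F}|Q_\theta(\beta)-Q_{\theta^*}(\beta)|\ge2\delta\qquad\text{for all }\theta\in\Theta_\varepsilon.$$
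Let $A_n$ be the event that the frequency of each $\beta\in F$ among the $n$ first blocks is within $\delta$ of $Q_{\theta^*}(\beta)$. Then $\mathbf P^*$-a.s. $A_n$ holds for all large $n$. By Hoeffding's inequality, $\mathbf P^\theta(A_n)\le e^{-2\delta^2n}$ for $\theta\in\Theta_\varepsilon$.

Consider the record made of the first $R_x^n$ blocks at each $x\in[0,n)$. It determines $A_n$. Under any $\theta$, each of its possible values has probability $e^{l_n(\theta)}$, with $l_n$ evaluated at that value. The function $l_n$ depends only on the multiset of the $n$ patterns $(R_x^n,\mathbf L_x^n)$, which we call the *type*.

Call a type $\tau$ *bad* if $l_n(\theta_\tau)\ge l_n(\theta^*)$ for some $\theta_\tau\in\Theta_\varepsilon$. If $\hat\theta_n\in\Theta_\varepsilon$, the observed type is bad. For each bad $\tau$,
$$\mathbf P^*(\text{the type is }\tau,\ A_n)\le\mathbf P^{\theta_\tau}(A_n)\le e^{-2\delta^2n}.\tag{7}$$

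The *cost* of a type is the sum of $c_n$ over its $n$ patterns. Put $u=n/(n+1)$. Since $1-uy\ge(1-u)^y$ for $y\in[0,1]$,
$$\sum_\tau e^{-\mathrm{cost}(\tau)}\le u^{-n}\prod_{(r,\lambda)}\big(1-ue^{-c_n(r,\lambda)}\big)^{-1}\le e\,(n+1)^{Z_n}=e^{o(n)}.$$
So at most $e^{\delta^2n+o(n)}$ types have cost at most $\delta^2n$. By (7) and Borel–Cantelli, a.s. there are only finitely many $n$ for which $A_n$ holds and the type is bad with cost at most $\delta^2n$. Let $\varepsilon\to0$ along a sequence. $\square$

*Proof of Theorem 1(i).* By Lemma 3 we may assume that $m\le1$ at $\theta^*$. Put $h=(\log n)/13$ and
$$\|\lambda\|=\sum_ll\lambda_l,\qquad W(\lambda)=\sum_l\lambda_l\log\Big(1+\frac{l^2}{h^2}\Big),$$
$$c_n(r,\lambda)=\frac r{\sqrt n}+\min\big\{W(\lambda),\,3\sqrt{\|\lambda\|}\big\}.$$
Euler's product formula gives
$$\sum_\lambda e^{-W(\lambda)}=\prod_{l\ge1}\Big(1+\frac{h^2}{l^2}\Big)=\frac{\sinh\pi h}{\pi h}\le n^{1/4}.$$
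The number of $\lambda$ with $\|\lambda\|=D$ is the number of partitions of $D$, which is at most $e^{\pi\sqrt{2D/3}}$ [3, Theorem 14.5]. So $\sum_\lambda e^{-3\sqrt{\|\lambda\|}}<\infty$, and $Z_n=O(n^{3/4})$.

Since $h\log(1+l^2/h^2)\le l$ and $m<\infty$, dominated convergence gives
$$\varepsilon_n:=\log n\sum_l\mathbf E^*a_0(l)\log\Big(1+\frac{l^2}{h^2}\Big)\longrightarrow0.$$
Let $Y_x=W(\mathbf L^n_x)\wedge n^{2/3}$. Given the stacks to the right of $x$, its mean is at most $\varepsilon_nR_x^n/\log n$. Using $e^y\le1+2y$ on $[0,1]$ and conditioning successively, we obtain
$$\mathbf E^*\exp\Big\{n^{-2/3}\sum_{x=0}^{n-1}\Big(Y_x-\frac{2\varepsilon_nR_x^n}{\log n}\Big)\Big\}\le1.$$
By Markov's inequality, Borel–Cantelli and Lemma 1(a), a.s. for all large $n$,
$$\sum_{x=0}^{n-1}Y_x\le\frac{2\varepsilon_nT_n}{\log n}+n^{3/4}.$$
If $T_n=O(n\log n)$, then $3\sqrt{\|\mathbf L_x^n\|}\le3\sqrt{T_n}\le n^{2/3}$ for large $n$. Consequently
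$$\sum_{x=0}^{n-1}c_n(R_x^n,\mathbf L_x^n)\le\frac{T_n}{\sqrt n}+\sum_{x=0}^{n-1}Y_x=o(n),$$
and Proposition 2 applies. $\square$

*Proof of Theorem 2(i).* Define
$$c(r,\lambda)=2\log r+2\sum_{l:\lambda_l\ge1}\log(l\lambda_l).$$
This function is nonnegative and nondecreasing in each coordinate. Also
$$\sum_{(r,\lambda)}e^{-c(r,\lambda)}=\frac{\pi^2}6\prod_{l\ge1}\Big(1+\frac{\pi^2}{6l^2}\Big)<\infty.$$
Take $s$ from Proposition 1. For $\lambda_l\ge1$ we have $\log(l\lambda_l)\le(\log l+1/s)\lambda_l^s$. Moreover $E_\omega R_0=S_0$ and $E_\omega L_{0,l}=a_0(l)S_0$, where $a_0$ and $S_0$ are independent. By Jensen's inequality,
$$\mathbf E^*c(R_0,\mathbf L_0)\le2\,\mathbf E^*S_0^s\Big(\frac1s+\sum_l\Big(\log l+\frac1s\Big)\mathbf E^*a_0(l)^s\Big)<\infty.$$

Put $c_n=(c-\frac12\log n)^+$, so that $Z_n=O(\sqrt n)$. The sequence $(R_x,\mathbf L_x)_{x\ge0}$ is stationary and ergodic, being a shift-covariant function of the i.i.d. stacks. It dominates $(R_x^n,\mathbf L_x^n)$. Hence, for every $K$, a.s.
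$$\limsup_n\frac1n\sum_{x=0}^{n-1}c_n(R_x^n,\mathbf L_x^n)\le\mathbf E^*\big(c(R_0,\mathbf L_0)-K\big)^+.$$
Let $K\to\infty$ and apply Proposition 2. $\square$

## 5 Inconsistency

In both examples, each site stores random bits in the odds of its long jumps. A site that is visited often enough reveals most of a string of these bits. The family contains laws that favor any given list of strings. We first describe this common part, and then two ways of producing the visits.

### 5.1 A family that overfits

We shall choose positive multiples $h_k$ of $80$, integers $\ell_k$ with $2h_k<\ell_k\le h_{k+1}$, and numbers $p_k,b_k>0$ and $q_k\in(0,1]$, with $\sum_kh_kp_k\le1$. Put
$$I_k=\{h_k+1,\dots,2h_k\},\qquad j_k=\lceil64/p_k\rceil.$$
Each site carries a variable $\eta\in\{-1,0,1\}$, marks $\xi_k\in\{0,1\}$, and strings $\sigma^k=(\sigma_l)_{l\in I_k}\in\{0,1\}^{I_k}$, for $k\ge1$. Its odds are $a(1)=(2+\eta)/16$ and $a(2)=1/8$, together with
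$$\begin{aligned}
&\text{Model A:}&a(l)&=p_k\xi_k\sigma_l\quad(l\in I_k),&a(\ell_k)&=b_k;\\
&\text{Model B:}&a(l)&=p_k\sigma_l\quad(l\in I_k),&a(\ell_k)&=b_k\xi_k.
\end{aligned}$$
All other odds vanish. We shall have $\sum b_k<\infty$ in Model A and $\sum q_k<\infty$ in Model B, so the odds are a.s. summable. In Model A a site is *$k$-active* if $\xi_k=1$. In Model B every site is $k$-active.

For $\theta=0$ all these variables are independent, $\eta$ and the $\sigma^k$ are uniform, and $\xi_k=1$ with probability $q_k$.

To define the other laws, list all pairs $(k,\mathcal S)$ in which $\mathcal S\subset\{0,1\}^{I_k}$ is nonempty and invariant under flipping all bits. Order the list so that $k$ is nondecreasing. If $(k,\mathcal S)$ is the $i$-th pair, put
$$g_{1/i}(\sigma)=\frac12+\frac{2^{h_k}}{2|\mathcal S|}\mathbf 1_{\mathcal S}(\sigma^k).$$
Interpolate linearly in $\theta$ on each $[1/(i+1),1/i]$, and put $g_0=1$. Let $d_\theta(0)=1+\theta$ and $d_\theta(\pm1)=1-\theta/2$. Under the parameter $\theta$, the variables of a site have density
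$$D_\theta=d_\theta(\eta)\,g_\theta(\sigma)$$
with respect to their law at $\theta=0$. This defines $\nu_\theta$.

We have $D_\theta\ge1/4$, and $D_\theta\le C(\delta)<\infty$ uniformly in $\theta\ge\delta>0$. Under every $\theta$, the variable $\eta$ has mean $0$ and each bit has mean $1/2$. The marks keep their law and are independent of $(\eta,\sigma)$. The estimates in Sections 5.2 and 5.3 use no other property of the family, so they are uniform in $\theta$.

**Proposition 3.** *The family satisfies (C4) and (C5). Let $n_k\le2^{h_k/10}$. Suppose that $\mathbf P^*$-a.s., for all large $k$,*
$$\#\{0\le x<n_k:\ x\text{ is }k\text{-active and }R_x^{n_k}\ge j_k\}\ge kn_k/h_k.\tag{8}$$
*Then $\hat\theta_{n_k}\to0$, $\mathbf P^*$-a.s.*

*Proof.* (C5) holds because $a(1)=1/8$ with probability $(1+\theta)/3$. On $(0,1]$ the family is continuous in total variation.

For continuity at $0$, fix $K$. When $\theta$ is small, $(\sigma^1,\dots,\sigma^K)$ is uniform. We can then couple the parameters $\theta$ and $0$ so that these strings and all marks agree, and so that $\eta$ agrees with probability at least $1-\theta$. On that event the odds differ by at most $\sum_{k>K}h_kp_k$ in $\ell^1$. The map from odds to $\Delta$ is $2$-Lipschitz, so (C4) follows.

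Fix $k$ and drop it from $h,p,j,n$. Consider one site and an integer $r\ge j$. Let $\pi_r$ be the conditional probability mass function of $\sigma^k$ under $\mathbf P^0$, given the first $r$ blocks, evaluated at the actual string $\sigma^k$. We claim that
$$\mathbf P^0(\text{the site is }k\text{-active and }\pi_r<2^{-h/2})\le2\cdot2^{-h/8}.\tag{9}$$

For $l\in I_k$, let $\hat\sigma_l$ indicate whether the letter $l$ occurs in the first $j$ blocks. Then $\hat\sigma_l\le\sigma_l$. Take a union bound over sets of $h/16$ missing letters. At an active site, the probability that $\hat\sigma$ and $\sigma^k$ differ in at least $h/16$ places is at most
$$2^h(1+ph/16)^{-j}\le2^he^{-jph/32}\le2^{-h}.$$
The Hamming ball of radius $h/16$ around $\hat\sigma$ is determined by the first $r$ blocks. It has at most $(16e)^{h/16}\le2^{3h/8}$ points. So the probability that $\sigma^k$ lies in this ball and $\pi_r<2^{-h/2}$ is at most $2^{3h/8-h/2}$. This proves (9).

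Now $R_x^n$ is independent of the variables and the stack at $x$, and $D_{\theta^*}$ is bounded. Also $\sum_kn_k2^{-h_k/8}<\infty$. By (9), $\mathbf P^*$-a.s. for all large $k$, every site counted in (8) has $\pi_{R_x^n}\ge2^{-h/2}$.

By Bayes' formula, the contribution of site $x$ to $l_n(\theta)-l_n(0)$ is the logarithm of the $\mathbf P^0$-conditional mean of $D_\theta$ given the blocks read at $x$. In particular,
$$\sup_{\theta\ge\delta}\big(l_n(\theta)-l_n(0)\big)\le n\log C(\delta).\tag{10}$$
Let $\mathcal S$ consist of the strings $\sigma^k$ of the sites $0,\dots,n-1$ and of their flips. Then $|\mathcal S|\le2n$. Let $\theta'$ be the parameter attached to $(k,\mathcal S)$. At a site counted in (8), the conditional mean of $D_{\theta'}$ is at least
$$\frac{2^h}{8n}\,2^{-h/2}\ge2^{h/3}.$$
At every other site it is at least $1/4$. Thus
$$l_n(\theta')-l_n(0)\ge n\,(k/3-2)\log2.$$
For large $k$ this exceeds the bound in (10), so $\hat\theta_{n_k}<\delta$. $\square$

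### 5.2 Proof of Theorem 1(ii)

We use Model A. The jumps of length $\ell_k$ will almost cancel the drift, so that most sites are visited many times.

**Choice of parameters.** Put $t_0=5/8$. Given the first $k-1$ stages, write $t=t_{k-1}$, take $h=h_k$ large, and set
$$q_k=\frac{4k}h,\qquad p_k=\frac t{2k(3h+1)},\qquad\ell_k=2^{h/40},\qquad n_k=\ell_k^2,$$
$$B_k=\frac{48k^2j_k}t,\qquad t_k=\frac1{B_k},\qquad b_k=\frac{t/2-t_k}{\ell_k}.$$
Then $B_k\le C_kh_k$, where $C_k$ depends only on $k$ and the earlier stages. Each requirement imposed below holds once $h_k$ is large enough in terms of the earlier stages.

The lengths $1$ and $2$ contribute $3/8$ to $m$. The lengths in $I_k$ contribute $t_{k-1}/2$, and $\ell_k$ contributes $t_{k-1}/2-t_k$. Therefore
$$\sum_{l\le2h_k}l\,\mathbf E^\theta a_0(l)=1-t_{k-1}/2,\qquad m=1.\tag{11}$$
Moreover $t_k\le t_{k-1}/4$, and both $h_kp_k$ and $b_k$ are at most $t_{k-1}/6$. So the odds of a site sum to less than $1$. This gives $\omega_0(l)\ge1/32$ for $l=-2,-1,1$.

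**Upper bound for $T_n$.** Apply Lemma 2 with $s=1$, $\ell=2h_{k+1}$, $N=\sqrt{\ell_{k+1}}$ and $\Lambda=4k^2B_k$. By (11), $\Gamma=2B_k$ and $\mathbf E^\theta\rho_0(\ell+1)\le1/\ell_{k+1}$. The bound in the lemma is at most $k^{-2}+2B_k/\sqrt{\ell_{k+1}}$, which we make smaller than $2k^{-2}$. Hence a.s., for all large $k$ and all $\sqrt{\ell_k}\le n\le\sqrt{\ell_{k+1}}$,
$$T_n\le4k^2C_kh_kn\le500k^2C_k\,n\log n.$$
We take $h_k$ so large that $f(n)\ge500k^2C_k$ for all $n\ge\sqrt{\ell_k}$.

**Verification of (8).** Drop the index $k$, keeping $t=t_{k-1}$. Erase all letters larger than $\ell$, which can only decrease $R_x^n$. For $0\le x<n$, let $\mu_x$ be the quenched mean of $R_x^n$ after this erasure. Let $G^\circ$ be the function $G$ for the letters at most $2h$. Taking expectations in (3) gives
$$\mu_x=\sum_{x\le z<n}G^\circ(x,z)U_z,\qquad\text{where}\quad U_x=1+b\sum_{x<y\le x+\ell,\ y<n}\mu_y.\tag{12}$$

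Let $M=\lfloor\sqrt h\rfloor$ and $v=2hM$, so that $v\le\ell$ for large $h$. Let $Y_y$ be the total weight, for the letters at most $2h$, of the chains from $y$ with at most $M$ steps. It depends only on the sites in $(y,y+v]$, and $Y_y\le(2h+1)^M$. By (11), for large $h$,
$$\mathbf E^\theta Y_y=\sum_{i=0}^M(1-t/2)^i\ge\frac2t-\frac1{2B}.$$
Consider the event that
$$\frac1\ell\sum_{y=x+1}^{x+\ell}Y_y\ge\frac2t-\frac1B\qquad\text{for all }0\le x<n.\tag{13}$$
Split each sum into residue classes modulo $v$ and apply Hoeffding's inequality to each class. The probability that (13) fails is at most
$$nv\exp\Big(-\frac{\lfloor\ell/v\rfloor}{2B^2(2h+1)^{2M}}\Big).$$
This tends to $0$ as $h\to\infty$, because $\ell=2^{h/40}$. We make it smaller than $k^{-2}$.

Put $\gamma=1-3/(tB)$, and note that $(t/2-1/B)(2/t-1/B)\ge\gamma$. On the event (13), formula (12) gives
$$U_x\ge1+\gamma\min_{x<z\le x+2\ell}U_z\qquad\text{whenever }x+2\ell<n.$$
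By induction, $U_x\ge1+\gamma+\dots+\gamma^i$ when $x+2\ell i<n$. Taking $i=\ell/4$, we get, for large $h$ and all $0\le x<n/2$,
$$\mu_x\ge U_x\ge tB/6=8k^2j.$$
By Lemma 1(c), $P_\omega(R_x^n<j)\le1/(8k^2)$ for these $x$.

The number of active sites in $[0,n/2)$ is binomial with mean $2kn/h$. For large $h$, it is at least $\frac32kn/h$ with probability at least $1-k^{-2}$. Given site variables satisfying (13), Markov's inequality shows that at least two thirds of these sites have $R_x^n\ge j$, except with probability $3/(8k^2)$. So (8) fails with probability at most $3k^{-2}$. Borel–Cantelli and Proposition 3 complete the proof.

The bound on $\mu_0$ also gives $S_0=\infty$ a.s. By Lemma 1(c), the walk visits $0$ infinitely often, as stated in Remark 1. $\square$

### 5.3 Proof of Theorem 2(ii)

We use Model B, in which the visits come from rare traps. The following lemma lets us add jumps without destroying transience. For an i.i.d. environment put
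$$\Phi(\alpha)=\sum_{x\ge0}e^{\alpha x}G(0,x).$$

**Lemma 7.** *At each site $y$, add further odds on lengths at most $\ell$, with sum $A_y$, in such a way that the sites remain i.i.d. Let $\Phi'$ correspond to the new environment. Let $s\in(0,1]$ and $0\le\alpha\le2/\ell$, and suppose that*
$$\gamma:=e^3\,\frac\ell s\,\mathbf EA_0^s\;\mathbf E\Phi(\alpha+1/\ell)^s<1.$$
*Then $\mathbf E(\Phi'(\alpha)-\Phi(\alpha))^s\le\frac\gamma{1-\gamma}\mathbf E\Phi(\alpha)^s$.*

*Proof.* The new weight of a step of length $d$ ending at $y$ is at most $\rho_y(d)+A_y\mathbf 1_{\{d\le\ell\}}$. Expand the products, and let $y_1<\dots<y_i$ be the sites where the second term is used. Put $y_0=0$ and
$$H(y',y)=e^{\alpha(y-y')}\sum_{\max(y',\,y-\ell)\le x<y}G(y',x).$$
Writing $\Phi_y$ for $\Phi$ shifted to $y$, we obtain
$$\Phi'(\alpha)-\Phi(\alpha)\le\sum_{i\ge1}\ \sum_{0<y_1<\dots<y_i}\Big(\prod_{u=1}^iH(y_{u-1},y_u)A_{y_u}\Big)\Phi_{y_i}(\alpha).$$
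In each term the factors depend on disjoint sets of sites. Also $H(0,y)\le e^{3-y/\ell}\Phi(\alpha+1/\ell)$, so
$$\mathbf EA_0^s\sum_{y\ge1}\mathbf EH(0,y)^s\le\gamma.$$
Use the subadditivity of $z^s$ and sum the geometric series. $\square$

**Choice of parameters.** Put $s_0=1$ and $\ell_0=h_0=10$. Given the first $k-1$ stages, write $s=s_{k-1}$, take $h=h_k\ge\ell_{k-1}$ large, and set
$$\ell_k=3h,\quad p_k=h^{-1-2/s},\quad b_k=j_k,\quad q_k=\frac{8k}{h^2},\quad n_k=h^4,\quad s_k=\frac1{2+4/s}.$$
The $s_k$ decrease and do not depend on the choice of the $h_k$. Note that $j_k^{s_k}\le65\sqrt{h_k}$.

Replacing $\eta$ and all bits by $1$ increases the odds and gives an environment whose law does not depend on $\theta$. Let $G_k$ and $\Phi^{(k)}$ correspond to this environment with the letters larger than $\ell_k$ erased. For $k=0$ we have $\rho(1)=5/16$ and $\rho(2)=1/8$, so $\Phi^{(0)}(1/\ell_0)$ is a finite constant.

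Suppose inductively that $M=\mathbf E\Phi^{(k-1)}(1/\ell_{k-1})^s<\infty$. Since $3/\ell_k\le1/\ell_{k-1}$, we can apply Lemma 7 twice with $\ell=\ell_k$.

First add the odds on $I_k$, using the exponent $s$ and $\alpha=2/\ell_k$. Here $A_0^s=h^{-2}$, so $\gamma=O(h^{-1})$. For large $h$, the resulting function $\Phi'$ satisfies
$$\mathbf E\Phi'(2/\ell_k)^{s_k}\le\mathbf E\Phi'(2/\ell_k)^s\le M+1.$$
Next add the odds at $\ell_k$, using the exponent $s_k$ and $\alpha=1/\ell_k$. Here $\mathbf EA_0^{s_k}=q_kj_k^{s_k}=O(h^{-3/2})$, so $\gamma=O(h^{-1/2})$.

The differences in Lemma 7 are nondecreasing in $\alpha$. Thus, for large $h$,
$$\mathbf E\Phi^{(k)}(1/\ell_k)^{s_k}\le M+2,\qquad\mathbf P\big(\Phi^{(k)}(0)-\Phi^{(k-1)}(0)>2^{-k}\big)\le2^{-k}.\tag{14}$$
The first bound continues the induction. It also gives, for large $h$,
$$\Gamma_k:=\sum_{x\ge0}\mathbf EG_k(0,x)^{s_k}\le(M+2)\Big(1+\frac{3h_k}{s_k}\Big)\le\frac{h_k^2}{2k^2}.$$
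We require in addition that
$$h_k\ge9k2^kh_{k-1}^2,\qquad q_k\log(1+j_k)\le2^{-k},\qquad n_k\le2^{h_k/10},\qquad\inf_{n\ge h_k}f(n)\ge3/s_k.$$
In particular $\sum h_kp_k\le1$ and $\sum q_k<\infty$.

**Upper bound for $T_n$.** For $i>k$ we have $(h_ip_i)^{s_k}\le h_i^{-2}$. Hence
$$\mathbf E^\theta(\rho_0(\ell_k+1)\wedge1)^{s_k}\le\sum_{i>k}(q_i+h_i^{-2})\le\frac{2^{-k}}{h_{k+1}h_k^2}.$$
Apply Lemma 2 with $\ell=\ell_k$, $s=s_k$, $N=h_{k+1}$ and $\Lambda=h_k^2$. Since $\Gamma\le\Gamma_k$, its bound is at most $k^{-2}+2^{-k}$. So a.s., for all large $k$ and all $h_k\le n\le h_{k+1}$,
$$T_n\le(h_k^2n)^{1/s_k}\le n^{3/s_k}\le n^{f(n)}.$$

**Conditions (C1) and (C2).** By (14), $S_0\le\lim_k\Phi^{(k)}(0)<\infty$ a.s. So each edge $(x,x+1)$ with $x\ge0$ is crossed only finitely often. Since all $T_n$ are finite, (C2) holds. Next,
$$\log\frac1{\omega_0(1)}\le\log3+\sum_k\xi_k\log(1+j_k),$$
and the right side has mean at most $\log3+1$. As $\omega_0(-1)$ and $\omega_0(-2)$ are at least $\omega_0(1)/16$, (C1) holds.

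**Verification of (8).** Drop the index $k$. Call a site *loaded* if its first block contains at least $j$ letters $\ell$. Sites are loaded independently, each with probability $q\,(j/(j+1))^j\ge q/e$.

Divide $[0,n)$ into $h^3$ intervals of length $h$. Suppose that an interval other than the first contains a loaded site. Since $\ell=3h$, formula (3) gives $R_x^n\ge j$ at all $h$ sites of the preceding interval.

For large $h$, an interval contains a loaded site with probability at least $qh/3=8k/(3h)$. By Chebyshev's inequality, we can take $h$ so large that, with probability at least $1-k^{-2}$, at least $kh^2$ intervals other than the first do so. This yields at least $kh^3=kn/h$ sites with $R_x^n\ge j$, all of them active. Borel–Cantelli and Proposition 3 complete the proof. $\square$

## References

[1] J. Acharya, H. Das, A. Orlitsky and A. T. Suresh. A unified maximum likelihood approach for optimal distribution property estimation. arXiv:1611.02960.

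[2] O. Adelman and N. Enriquez. Random walks in random environment: what a single trajectory tells. *Israel J. Math.* 142 (2004).

[3] T. M. Apostol. *Introduction to Analytic Number Theory.* Springer, 1976.

[4] R. R. Bahadur. Examples of inconsistency of maximum likelihood estimates. *Sankhyā* 20 (1958).

[5] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1 (1973).

[6] F. Comets and S. Popov. Ballistic regime for random walks in random environment with unbounded jumps and Knudsen billiards. *Ann. Inst. H. Poincaré Probab. Statist.* 48 (2012).

[7] F. Comets, M. Falconnet, O. Loukianov, D. Loukianova and C. Matias. Maximum likelihood estimator consistency for a ballistic random walk in a parametric random environment. *Stochastic Process. Appl.* 124 (2014).

[8] F. Comets, M. Falconnet, O. Loukianov and D. Loukianova. Maximum likelihood estimator consistency for recurrent random walk in a parametric random environment with finite support. arXiv:1404.2551.

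[9] B. Derrida, G. Giacomin, H. Lacoin and F. L. Toninelli. Fractional moment bounds and disorder relevance for pinning models. *Comm. Math. Phys.* 287 (2009).

[10] R. Diel and M. Lerasle. Non parametric estimation for random walks in random environment. arXiv:1606.03848.

[11] M. Falconnet, A. Gloter and D. Loukianova. Maximum likelihood estimation in the context of a sub-ballistic random walk in a parametric random environment. arXiv:1405.2880.

[12] T. S. Ferguson. An inconsistent maximum likelihood estimate. *J. Amer. Statist. Assoc.* 77 (1982).

[13] W. Hong and H.-M. Wang. Intrinsic branching structure within (L-1) random walk in random environment and its applications. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.* 16 (2013).

[14] H. Kesten, M. V. Kozlov and F. Spitzer. A limit law for random walk in a random environment. *Compositio Math.* 30 (1975).

[15] H.-M. Wang. Law of large numbers for random walk with unbounded jumps and BDP with bounded jumps in random environment. arXiv:1406.6222.

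[16] H.-M. Wang and M. Zhang. Maximum likelihood estimator and its consistency for an $(L,1)$ random walk in a parametric random environment. arXiv:1808.10092.
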